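# The Price of Schema Independent Relational Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relational learning algorithm is schema independent if it learns equivalent definitions from databases that store the same information under different schemas. Picado, Termehchy, Fern and Ataei defined this property for all bijective Horn transformations and studied it for composition and decomposition. For all schemas with functional and unary inclusion dependencies, we determine what the other transformations are and how many examples independence costs.

First, every bijective Horn transformation is a sequence of compositions, decompositions, renamings and one further operation, which changes the key that a reference uses. This gives a complete invariant for schema equivalence and shows that the problem is graph isomorphism complete. Second, on databases with $n$ values, schema independent learning needs a constant number of examples, about $\sqrt n$, or about $n$, depending on the cycles of one-to-one relationships in the schema. In the last case, even a rule with one atom cannot be learned much better than by memorization. We also classify the transformations between schemas with primary keys and composite foreign keys.

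## 1 Introduction

Relational learning algorithms induce a Datalog definition of a new relation from a database and labeled examples. What they learn often changes when the database is normalized or denormalized. Picado et al. [17] proposed that learning should be invariant under every bijective transformation that is definable, together with its inverse, by Horn clauses. They designed the algorithm Castor for compositions and decompositions and left the other transformations unexplored.

This leaves two questions. Which other transformations are there? Can an algorithm be invariant under all of them and still learn from few examples? The second question has a negative answer even for composition and decomposition.

**Example 1.1.** Consider binary relations *mentor*, *reviewer* and *approves*, each column of which lists exactly the employees of a company. Both *mentor* and *reviewer* are one-to-one. The target is
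$$\mathit{selfApprover}(x)\leftarrow \mathit{approves}(x,x).$$
Compose $\mathit{approves}(x,y)$ with $\mathit{mentor}(x,z)$, and decompose the result into its projections on $(z,y)$ and $(x,z)$. We obtain an instance of the original schema in which the first column of *approves* has been permuted.

If *mentor* and *reviewer* generate all permutations, repeating such steps permutes that column arbitrarily. When *approves* starts as the identity, almost every set of employees becomes the set of self-approvers. A schema independent algorithm must make the same predictions from the same examples on all these instances. It therefore cannot generalize.

We show that cycles of one-to-one relationships are the only obstacle. Each schema with functional and unary inclusion dependencies has a *degree*, 0, 1 or 2, computable in polynomial time, with the consequences in Table 1.

| Degree | Necessary for some one-atom target | Sufficient for every fixed target |
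|---|---|---|
| 0 | constant | constant |
| 1 | $\Omega(\sqrt{n/\log n})$ | $O(\sqrt{n\log n})$ |
| 2 | $\Omega(n)$ | $O(n\log n)$ |

*Table 1: Examples needed for schema independent learning, at fixed accuracy and confidence, on databases with $n$ values. Without independence, a constant number always suffices.*

The contributions are as follows.

- We classify all bijective Horn transformations between these schemas (Theorem 5.1).
- We give a complete invariant, and show that schema equivalence is polynomial-time equivalent to graph isomorphism (Theorem 5.8).
- We prove the trichotomy of Table 1 (Theorems 6.2 and 6.4). In degree 0, independence can be added to any learner at polynomial cost (Theorem 6.5).
- For primary keys with arbitrary foreign keys, we classify the transformations, decide equivalence, and show that the cost of independence is constant (Theorem 7.1).

## 2 Background

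### 2.1 Related Work

Schema independence comes from [17] and its precursor [5]. Castor completes clauses along inclusion dependencies. Our tree models are the limit of that completion.

Hull [11] proved that schemas without constraints are equivalent only if they agree up to renaming and reordering. Albert, Ioannidis and Ramakrishnan [1] proved the same for primary keys and conjunctive mappings. Neither theorem allows inclusion dependencies, which are what make decompositions bijective. Miller, Ioannidis and Ramakrishnan [14] gave sufficient conditions for equivalence in a graph data model, including rules that compose edges with bijections. Groz et al. [8] recently classified a single binary relation with keys and inclusion dependencies, under the larger class of generic mappings. We know of no earlier classification for the classes treated here.

Deriving a sample lower bound from the symmetries of an algorithm is a known method, used for example by Ng [16] for rotations. Halpern and Koller [10] found a related conflict between representation independence and probabilistic inference. We also use the chase, the two-copy construction familiar from Armstrong relations, and the retract argument of Morita theory.

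### 2.2 Basic Definitions

A *schema* consists of finitely many relation symbols of positive arity, functional dependencies (FDs) with nonempty left sides, and inclusion dependencies (INDs). A *column* is an attribute of a relation. A schema is *simple* if each IND relates two single columns. Its FDs are arbitrary, and its INDs may be cyclic. All INDs listed for the datasets of [17] are of this kind.

A *model* is a set of facts satisfying the constraints, and an *instance* is a finite model. The elements, or values, of a model are those that occur in its facts. A *Horn definition* is a finite union of safe conjunctive queries, each called a clause.

We use two results on simple schemas.

**Fact A** (Cosmadakis, Kanellakis and Vardi [6]). *Draw an arc from column $p$ to column $q$ if the IND $p\subseteq q$ or the FD $q\to p$ is implied. The FDs and unary INDs that hold in all instances are generated by the usual inference rules and the rule that reverses every dependency on a directed cycle. They can be inferred in polynomial time.*

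A simple schema is *closed* if the cycle rule adds nothing. Closing a schema does not change its instances.

**Fact B** (Amarilli and Benedikt [2, Theorem I.1]). *Fix a closed simple schema and a finite set $I_0$ of facts. A Boolean conjunctive query that holds in all instances containing $I_0$ holds in all models containing $I_0$.*

## 3 Framework

### 3.1 Relational Learning

An algorithm receives a schema, an instance $I$ and labeled tuples of values of $I$. The tuples are drawn independently from an unknown distribution. They are labeled by membership in $q(I)$, where the target $q$ is a Horn definition without constants. With probability at least $1-\delta$, the algorithm must return a Horn definition $h$ such that $h(I)\triangle q(I)$ has probability at most $\varepsilon$.

We use Occam's razor [3]: choosing a consistent hypothesis from a fixed family of $N$ hypotheses succeeds with $O((\log N+\log(1/\delta))/\varepsilon)$ examples. For a fixed schema, there are $2^{O(s\log s)}$ constant-free definitions of size at most $s$.

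### 3.2 Schema Independence

An *equivalence* $\tau:\mathcal R\to\mathcal S$ is a bijection between the instances of two schemas such that $\tau$ and $\tau^{-1}$ are given by Horn definitions.

**Definition 3.1.** An algorithm is *schema independent* on a class of schemas if, for every equivalence $\tau$ in the class, every instance $I$ and every sample, its outputs $h$ on $I$ and $h'$ on $\tau(I)$ satisfy $h=h'\circ\tau$ on all instances. For a randomized algorithm, the two sides must have the same distribution.

This is the definition of [17] with all Horn definitions as the hypothesis space.

**Lemma 3.2.** *Every equivalence can be written without constants and with one clause per relation. In both directions, it preserves sets of values, homomorphisms, homomorphic images, inclusions, and unions of subinstances.*

*Proof.* Let $C$ contain the constants of $\tau$ and $\tau^{-1}$. Horn definitions are preserved by maps that fix $C$. Such a map $h$ is therefore a homomorphism $I\to I'$ exactly when it is a homomorphism $\tau(I)\to\tau(I')$. In particular, inclusions are preserved.

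The image $h(I)$ satisfies the INDs because it is an image, and the FDs because it lies in $I'$. It is the least instance into which $h$ maps $I$, so $\tau(h(I))=h(\tau(I))$. Likewise, a union of subinstances is their least upper bound, and is preserved.

Suppose that $I$ avoids $C$ but $\tau(I)$ contains $c\in C$. Rename $c$ to a fresh value $c'$ in $\tau(I)$, obtaining $J$. Then $\tau^{-1}(J)$ contains $c'$, and $c'\mapsto c$ maps it into $I$, a contradiction. Thus clauses with constants never fire on instances avoiding $C$. Every instance is the image of an isomorphic copy avoiding $C$, so these clauses can be deleted. We may now take $C=\emptyset$, and sets of values are preserved.

Finally, suppose that a relation $S$ is defined by clauses $q_1,\dots,q_k$, none of which suffices alone. Choose $I_j$ and an $S$-tuple $a_j$ of $\tau(I_j)$ outside $q_j(I_j)$. The direct product $J$ of the $\tau(I_j)$ is an instance in which the product of the $a_j$ is an $S$-tuple. Some $q_j$ derives this tuple from $\tau^{-1}(J)$. Projecting to $I_j$ gives a contradiction. ∎

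**Lemma 3.3.** *An equivalence between closed simple schemas extends to a bijection between their models, with the same preservation properties.*

*Proof.* The assertions that $\tau$ and $\tau^{-1}$ respect the constraints and are mutually inverse are implications $\varphi(\bar x)\to\psi(\bar x)$ between conjunctive queries with equality. Suppose that one fails in a model.

Identify variables of $\varphi$ as its equalities and the FDs require, obtaining a set $I_0$ of facts. Chase $I_0$ with the INDs, adding a fact with fresh values only when an element is missing from a column. No FD is violated. The resulting model maps to the counterexample, so $\psi(\bar x)$ fails in it.

Mark $\bar x$ by fresh unary predicates and apply Fact B. If $\psi$ fails because of an equality, apply it to a query on an unused predicate. In either case we obtain a finite counterexample, a contradiction. The preservation arguments in Lemma 3.2 did not use finiteness. ∎

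## 4 Decomposition, Composition and Shifts

### 4.1 Reduced Schemas

Let the attributes of $R$ be partitioned as $P\cup\{A\}\cup Q$. Suppose that $A\to Q$, and that the FDs of $R$ follow from those within $PA$ and those within $AQ$. A *split* replaces $R$ by $R[PA]$ and $R[AQ]$, with INDs equating the two $A$-columns. This is a lossless, dependency-preserving decomposition, and its inverse is a composition. The split is *proper* if $P$ and $Q$ are nonempty.

**Definition 4.1.** A closed simple schema is *reduced* if it has no proper split and its INDs equate each column with exactly one unary relation, the *sort* of the column. A *link* is a binary relation whose attributes determine each other. Every other non-unary relation is a *table*.

No two attributes $A,B$ of a table determine each other, since $Q=\{B\}$ would give a proper split.

**Proposition 4.2.** *A simple schema can be reduced in polynomial time by splits and their inverses.*

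*Proof.* Close the schema and perform proper splits while possible. Each adds a non-unary relation and preserves the sum of (arity $-1$), so there are polynomially many. Then split a unary relation off every column, and merge equal unary relations.

To find a proper split at $A$, write the nontrivial FDs as $Z\to B$ with $B$ a single attribute. If $A\in Z^+\setminus Z$ and $B\ne A$, replace this FD by $Z\to A$ and $ZA\to B$. Remove superfluous attributes other than $A$ from all left sides.

In any split at $A$, a derivation passes between the two sides only through $A$. Each resulting FD therefore lies within one side. Join two attributes other than $A$ if they occur in a common FD. A proper split exists exactly when this graph has at least two components, one of them inside $A^+$.

After a split, each original FD can be replaced by at most one FD on each side, allowing sets on the right. Hence the number of FDs per relation does not grow. ∎

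### 4.2 Slides and Shifts

The INDs partially order the sorts of a reduced schema. We write $X\lessdot Y$ if $Y$ covers $X$.

The *link graph* has the sorts as vertices and the links as edges. It may have loops and parallel edges. Its components are the *entities*. An entity with $v$ sorts and $e$ links has *rank* $e-v+1$. Put $E<E_1$ if a sort of $E$ is strictly below a sort of $E_1$. By Fact A, this generates a strict partial order on entities.

A link, read in either direction, is a partial injection on values. So is a *word* of links, which we apply from left to right. A word is *reduced* if no link is followed by its reverse. Paths in the link graph are words.

A *branch* with *anchor* $Y$ is a component of the Hasse diagram minus $Y$ that lies entirely below $Y$. A branch is closed downward, and an ascending chain of covers can leave it only through its anchor. Hence branches are nested or disjoint. The covers from a branch to its anchor are *loose*.

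**Definition 4.3.** Let $f$ be a link, read from sort $Y$ to sort $Z$. There are two *moves* along $f$.

- A *slide* applies $f$ to one column of sort $Y$, in a table or in a link other than $f$. That column gets sort $Z$.
- A *shift* of a branch $W$ at $Y$ applies $f$ to all sorts in $W$ and to all columns of these sorts. The covers from $W$ to $Y$ are redirected to $Z$.

A slide is a composition with $f$ followed by a split at the other column of $f$, as in Example 1.1. A shift might replace a list of the employee numbers of managers by a list of their badge numbers. Shifts are a new operation, since compositions and decompositions never change the sets of values that occur as columns.

The *diagram* of a reduced schema records:

- the sorts, and their partition into entities with their ranks;
- the tables, with their FDs and the entity of each column;
- the covers, except that for a loose cover only the entity of its upper end is recorded.

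**Lemma 4.4.** *Moves are equivalences between reduced schemas, and they preserve the diagram.*

*Proof.* A move is undone by the move along $f^{-1}$. The sorts $Y$ and $Z$ reach each other in the graph of Fact A, so reachability is unchanged and the schema stays closed. FDs, entities and ranks are also unchanged.

After a shift, $W$ is a branch at $Z$, and the branches inside $W$ are unaffected. Any other branch $W_1$ becomes $W_1\setminus W$, together with $W$ if $Z\in W_1$. It keeps its anchor and loose covers. Thus loose covers stay loose, and by the inverse move no new ones arise. ∎

Choose one sort in each entity as its *hub*. Slides along a spanning tree turn the links into loops at the hub and one *spoke* from the hub to each other sort. Further moves bring all table columns and anchors to hubs. This takes polynomially many moves. The resulting *hub form* is determined, up to renaming, by the diagram and the hubs. Renaming includes reordering columns.

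## 5 Classification of Bijective Horn Transformations

**Theorem 5.1.** *Every equivalence between reduced schemas is a sequence of slides and shifts followed by a renaming. Hence every equivalence between simple schemas is a sequence of compositions, decompositions, shifts and renamings.*

Fix an equivalence $\tau:\mathcal R\to\mathcal S$ of reduced schemas. By Lemma 3.3, we may identify each model $M$ with $\tau(M)$. A model then has $\mathcal R$-facts and $\mathcal S$-facts on the same elements. Its homomorphisms and submodels do not depend on the schema. We recover the tables and sorts from these notions alone.

### 5.1 Tree Models

For a relation $R$, build the *tree model* $U_R$ as follows. Start with a *root*, an $R$-fact with distinct entries. Whenever an element first appears in a column of sort $X$, add one fact containing it for every other column of sort at least $X$, with fresh elements elsewhere. The following properties hold.

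1. The incidence graph of facts and elements is a tree, and no element occurs twice in a column. Thus $U_R$ is a model.
2. For every $R$-fact of any model, some homomorphism from $U_R$ sends the root to that fact.
3. A homomorphism between tree models is determined by its value on one element. It is injective, because it is a locally injective map of trees.
4. If $a$ is the root entry in a column of sort $X$, then $U_R$ is a copy of $U_X$ with root $X(a)$.

For an $R$-fact $F$ of a tree model $U$, let $\langle F\rangle$ be the image of $U_R$ under the homomorphism sending the root to $F$. It is a copy of $U_R$, and it is the least submodel containing $F$. The fact $F$ *generates* $U$ if $\langle F\rangle=U$. An element is a *generator* if some unary fact on it generates $U$. By property 4, all entries of a generating fact are generators.

**Lemma 5.2.** *The schemas $\mathcal R$ and $\mathcal S$ have the same tree models, up to isomorphism.*

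*Proof.* By property 2, $U_S$ is a union of homomorphic images of models $U_R$, one for each of its $\mathcal R$-facts. Unions and images are preserved. So for some $h:U_R\to U_S$, the root of $U_S$ is the image of an $\mathcal S$-fact $G$ of $U_R$.

Let $g:U_S\to U_R$ send the root to $G$. Then $hg$ fixes the root and $gh$ fixes $G$. By property 3, applied in $\mathcal S$ and in $\mathcal R$ respectively, both maps are identities. The other direction is symmetric. ∎

### 5.2 Recovering the Tables

Fix a tree model $U$ and one of the two schemas. A set of elements is *closed* if it meets each fact in a set of attributes closed under the FDs.

The closure $\mathrm{cl}(Z)$ of an FD-closed set $Z$ of entries of a fact $F$ is computed by moving outward from $F$. In each further fact, if the entry through which we arrive has been included, include the entries it determines. Thus $\mathrm{cl}(Z)$ meets $F$ exactly in $Z$. Also, $b\in\mathrm{cl}(a)$ exactly when each element on the path from $a$ to $b$ determines the next.

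A *region* is a nonempty set with closed complement that is connected through facts. A *class* is a connected component under link facts. In a table no two attributes determine each other. Hence two elements share a class exactly when they lie in the same closed sets.

The *double* of $U$ over a closed set $C$ is the union of $U$ and a copy in which the elements outside $C$ are renamed. It is a model. Indeed, facts from the two copies that agree in a column are copies of one fact, and they agree exactly on its entries in $C$.

**Lemma 5.3.** *Closed sets, regions and classes are the same for both schemas.*

*Proof.* A set is closed exactly when it is the set on which two homomorphisms from $U$ to a model agree. The FDs give one direction and the double gives the other. This settles closed sets and classes.

Let $O=O_1\sqcup O_2$ have closed complement. Suppose that no fact meets both parts. Then, for any homomorphisms $h,h'$ that agree outside $O$, the map equal to $h'$ on $O_1$ and to $h$ elsewhere is a homomorphism. If some fact meets both parts, this fails for the two embeddings into the double over $U\setminus O$. So regions are also determined by homomorphisms. ∎

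**Lemma 5.4.** *Every table fact $F$ of one schema has a unique partner, a table fact $G$ of the other schema that meets the same classes. Moreover, $\langle F\rangle=\langle G\rangle$.*

*Proof.* Let $c$ be a class, and partition $U\setminus c$ into unions of classes $P$ and $Q$. Call this partition a *cut* if

- (a) every region disjoint from $c$ lies in $P$ or in $Q$, and
- (b) for all regions $O,O'$ containing $c$, the set $(O\cap P)\cup c\cup(O'\cap Q)$ is a region.

By Lemma 5.3, both schemas have the same cuts. We claim that the partition is a cut exactly when no table fact meets both $P$ and $Q$.

Suppose that none does. Then every fact lies in $P\cup c$ or in $Q\cup c$, which gives (a). The set in (b) meets each fact as $O$ or $O'$ does, and each of its elements keeps its path to $c$. This gives (b).

Conversely, suppose that a table fact $F$ meets both sides of a cut. Let $a$ be the entry of $F$ nearest to $c$. There are three cases.

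*Case 1: $a\notin\mathrm{cl}(c)$.* Then $F$ lies in one component of $U\setminus\mathrm{cl}(c)$. This component is a region that violates (a).

*Case 2: $a\in\mathrm{cl}(c)\setminus c$.* Say $a\in P$. The set $\mathrm{cl}(a)$ misses $c$. Let $O$ be the component of its complement that contains $c$, and let $O'=U$. The set in (b) contains $c$ and an entry of $F$ in $Q$. It omits $a$, which separates them, so it is not a region.

*Case 3: $a\in c$.* Let $A$ be the attribute of $a$, and let $P_F,Q_F$ be the attributes of $F$ on the two sides. The entries outside $A^+$ lie in one component of $U\setminus\mathrm{cl}(c)$. By (a), we may assume that $A\to Q_F$.

Let $Z$ be a set of attributes closed under the FDs within $P_FA$ and within $AQ_F$. We show that $Z$ is closed under all FDs. If $A\in Z$, then $Q_F\subseteq Z$ and $Z^+=(Z\cap P_FA)^+=Z$. If $A\notin Z$, then the closures in $U$ of $Z\cap P_F$ and $Z\cap Q_F$ both miss $c$. Let $O,O'$ be the components of their complements that contain $c$. The region in (b) meets $F$ exactly in the complement of $Z$, so $Z$ is closed.

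Hence the table has a proper split at $A$, a contradiction. This proves the claim.

Two distinct classes meet a common table fact exactly when no cut separates them. Indeed, if they meet no common table fact, the path between them passes through a third class, which gives a cut. Since $U$ is a tree, table facts correspond to the maximal sets of at least two pairwise inseparable classes. This gives the partners.

By Lemma 5.2, the same argument applies inside the tree model $\langle F\rangle$, which therefore contains $G$. Symmetrically, $\langle G\rangle$ contains $F$. ∎

**Corollary 5.5.** *The tables of $\mathcal R$ and $\mathcal S$ correspond bijectively. Each table $S$ is obtained from its counterpart $R$ by applying a word of $\mathcal R$-links to each column. That word leads from an $\mathcal R$-generator to an $\mathcal S$-generator of $U_S$.*

*Proof.* The partner $R(\bar x)$ of the root $S(\bar y)$ also generates $U_S$. Order the columns so that $x_i$ and $y_i$ share a class, and take the word of the path from $x_i$ to $y_i$. By property 2, in any model these words send every $R$-fact to an $S$-fact, and every $S$-fact arises in this way. The symmetric construction returns $S$ from $R$. ∎

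### 5.3 Recovering the Sorts

**Lemma 5.6.** *A class that contains a generator for one schema contains a generator for the other.*

*Proof.* Let $y$ be an $\mathcal S$-generator and let $x$ be an $\mathcal R$-generator in another class. Let $F$ be the first $\mathcal R$-table fact on the way from $y$ to $x$, and put $V=\langle F\rangle$. If $V=U$, the entry of $F$ in the class of $y$ is an $\mathcal R$-generator, as required. Suppose that $V\ne U$.

Let $a$ be the element of $V$ nearest to $x$ in the $\mathcal R$-tree. When $U$ is built from $x$, every other element of $V$ is introduced by a fact of $V$, so all its facts lie in $V$. Thus $a$ is the only element of $V$ in an $\mathcal R$-fact outside $V$, and it is in such a fact. Define $b$ in the same way from $y$ and $\mathcal S$. Since $V$ contains $F$ and its partner, $b$ is in the class of $y$ and $a$ is not.

Some closed set therefore contains exactly one of $a,b$. The two cases are symmetric, so suppose it contains $a$. In the double over this set, let $V'$ be the copy of $V$. The map that copies $V$ to $V'$ and fixes all other elements is a homomorphism $U\to U\cup V'$, as the $\mathcal R$-facts show.

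However, the image of $b$ occurs only in $V'$. It is missing from some $\mathcal S$-column in which $b$ occurs in $U$. This is a contradiction. ∎

**Lemma 5.7.** *There is a bijection $X\mapsto X'$ from the sorts of $\mathcal R$ to those of $\mathcal S$ that preserves entities. There are reduced words $w_X$ of $\mathcal S$-links such that:*

1. *$w_X$ maps $X$ bijectively onto $X'$ in every model;*
2. *$w_X$ is empty if $X$ is maximal;*
3. *if $X\lessdot Y$, then $w_X=w_Y\,u(X,Y)$ as words, where $u(X,Y)$ is a path in the link graph starting at $Y'$.*

*Proof.* Let $U=U_X$ have root element $x$. Let $K$ be the class of $x$ and $E$ the entity of $X$.

As we follow links outward from $x$, their entities can only increase. Thus all sort and link facts in $K$ belong to entities at least $E$. The elements of $K$ that lie in a sort of $E$ form the *core*. With the links of $E$, the core is a subtree, namely the universal cover of the link graph of $E$.

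By property 4, the facts of $E$ in $K$ generate $U$. A fact in $K$ of a higher entity does not, since otherwise no fact of $E$ could occur in $K$. So the core consists of the generators in $K$. Deleting the links of $E$ divides $K$ into *cells*, each with exactly one core element.

Call a proper submodel *local* if it is a tree model and has one of its own generators in $K$. The local submodels are the $\langle Y(a)\rangle$ with $a\in K$ and $Y$ in an entity above $E$. The maximal ones are the $\langle Y(z)\rangle$ where $z$ is in the core and $Y$ covers the least sort of $z$.

Each maximal one meets $K$ inside the cell of $z$, and together with $\{z\}$ they cover that cell. Hence the cells are determined by the local submodels. By Lemmas 5.2 and 5.6, this description applies to both schemas, and they have the same local submodels and cells.

Let $x'$ be the $\mathcal S$-core element in the cell of $x$, and let $X'$ be its least sort. Let $w_X$ be the word of the $\mathcal S$-path from $x$ to $x'$. Both elements are generators, so property 2 gives assertion 1. The symmetric construction is inverse to this one. All sorts of $E$ occur in the same core, so entities are preserved. If $X$ is maximal, the cell is $\{x\}$, which gives assertion 2.

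Let $X\lessdot Y$. The maximal local submodel $V=\langle Y(x)\rangle$ equals $\langle Z(x')\rangle$ for some cover $Z$ of $X'$. Both $w_Y(x)$ and $x'$ are $\mathcal S$-generators of $V$ in one class. They are therefore joined, in the core of $V$, by a path $u(X,Y)$ from $Y'$ to $Z$.

In particular, the entity of $Y'$ is above that of $X'$. By downward induction, $w_Y$ uses only entities strictly above that of $Y'$. So $w_Y\,u(X,Y)$ is reduced. It leads from $x$ to $x'$ and hence equals $w_X$. ∎

*Proof of Theorem 5.1.* We align the sorts, then the links, then the tables.

*Sorts.* Let $X=X_0\lessdot\dots\lessdot X_k$ be any chain ending in a maximal sort. Then
$$w_X=u(X_{k-1},X_k)\cdots u(X_0,X_1).$$
The factors belong to distinct entities, so the nonempty factors do not depend on the chain.

Suppose that some $u=u(X,Y)$ is nonempty, and choose it with the entity of $Y$ maximal. All sorts in that entity have empty words. The two cores in $U_Y$ therefore coincide, and $u$ defines the same bijection as a path $\tilde u$ of $\mathcal R$-links starting at $Y$.

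Let $W$ be the set of sorts whose words have the factor $u$. It is closed downward. Every chain as above that starts in $W$ contains a cover labeled $u$. The upper end of that cover is $Y$, because $u$ starts at $Y'$, and the chain stays in $W$ until then. Thus $W$ is a union of branches at $Y$, and all its words begin with $u$.

Shift these branches along $\tilde u$. For $X\in W$, the new sort $X$ has the generator $u(x)$ in $U_X$, and this element lies in the cell of $x$. Cells do not depend on the schema. For the new equivalence, $w_X$ has therefore lost its prefix $u$, and the words of sorts outside $W$ are unchanged. By induction on total length, we may assume that all words are empty, so the sorts coincide.

*Links.* The cores now coincide. Each path in either link graph therefore defines the same bijection as a unique reduced path in the other. Use slides to put both link graphs in the form of loops and spokes, with the same hubs. We may move $\mathcal S$ as well as $\mathcal R$, because moves are invertible.

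The closed paths at a hub form a free group, and the two sets of loops are bases of it. By Nielsen's theorem [13], two finite bases of a free group are related by permuting elements, inverting an element, and multiplying one element by another. These operations are renamings and slides. Once the loops agree, corresponding spokes differ by a closed path at the hub, and slides make them agree.

*Tables.* The schemas now have the same generators. Each word in Corollary 5.5 therefore joins two core elements and is a path in the link graph. Slide each table column along its path. The remaining equivalence is a renaming. ∎

### 5.4 Deciding Equivalence

**Theorem 5.8.** *Two simple schemas are equivalent exactly when their reductions have isomorphic diagrams. This problem is polynomial-time equivalent to graph isomorphism.*

*Proof.* Necessity follows from Theorem 5.1 and Lemma 4.4. If the diagrams are isomorphic, corresponding hubs give the same hub form.

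Represent the FDs of each table by their canonical basis [9]. This basis depends only on the implied FDs and is computable in polynomial time [7]. A diagram is then a finite structure of polynomial size, and isomorphism of such structures reduces to graph isomorphism.

Conversely, encode a graph by one sort per vertex and one binary table without FDs per edge, whose columns have the sorts of its endpoints. This schema is reduced, and its diagram is the graph. ∎

Some restriction on the INDs is necessary. An equivalence preserves the number of instances over each finite set of values. So adding a dependency gives an equivalent schema exactly when that dependency is finitely implied. For arbitrary FDs and INDs, this is undecidable [4, 15].

## 6 The Price of Schema Independence

**Definition 6.1.** An entity is a *bare loop* if it has one sort and one link, and contains no anchor and no sort of a table column. A simple schema has *degree* 0 if every entity of its reduction has rank 0 or is a bare loop. It has degree 2 if some entity has rank at least 2. Otherwise it has degree 1.

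The degree depends only on the diagram and is computable in polynomial time. Constants in asymptotic bounds below may depend on the schema.

### 6.1 Lower Bounds

**Theorem 6.2.** *Let $\mathcal R$ have degree 1 or 2. There is a target with one body atom for which every schema independent algorithm, with $\varepsilon=\delta=1/8$, needs $\Omega(\sqrt{n/\log n})$ or $\Omega(n)$ examples, respectively. The hard instances have at most $n$ values and $O(n)$ facts.*

*Proof.* We may assume that $\mathcal R$ is reduced, since every relation of its reduction is a projection of an original relation. We construct an instance $I$, a unary target $q$ and a set $D$ that is *shattered*. This means that for every $B\subseteq D$, some equivalence $\sigma_B:\mathcal R\to\mathcal R$ satisfies $q(\sigma_B(I))\cap D=B$.

This suffices. Choose $B$ uniformly, and run the algorithm on $\sigma_B(I)$ with at most $|D|/2$ uniform examples from $D$. Its predictions are distributed as they would be on $I$ with the same sample. They are thus independent of the unseen labels, and the expected error is at least $1/4$. For some $B$, the error then exceeds $1/8$ with probability at least $1/7$.

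Let $\gamma$ be a closed path at a sort $Y$, and let $\pi$ be the permutation of $Y$ that it defines. Each of the following is an equivalence from $\mathcal R$ to itself:

- (i) sliding a table column of sort $Y$ around $\gamma$;
- (ii) shifting a branch at $Y$ around $\gamma$;
- (iii) applying $\gamma$ to all link columns of sort $Y$ at once.

Operation (iii) conjugates every closed path at $Y$ by $\pi$. It leaves the value of $\gamma$ unchanged, so applying the reverse path undoes it.

Take an entity $E$ that witnesses the degree. The *diagonal instance*, in which every relation is $\{(t,\dots,t):1\le t\le n\}$, satisfies all constraints. In any instance, a link may be replaced by any bijection between the same two sets. We use this freedom on the links outside a spanning tree of $E$. One of three cases applies.

*Case 1: a table $R$, or a link $R$ that is not a loop, has a column of sort $Y\in E$.* If $R$ is a link, include it in the spanning tree. Start from the diagonal instance, and let $q(x)\leftarrow R(x,\dots,x)$. After (i) or (iii), respectively, $q$ selects the fixed points of $\pi$.

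If $E$ has rank at least 2, let the remaining links generate all permutations. Then $n-2$ points are shattered.

If $E$ has rank 1, let the remaining link be a permutation $\rho$ with one cycle of each of the first $d$ prime lengths. These lengths sum to $O(d^2\log d)$, so we can take $d=\Theta(\sqrt{n/\log n})$. The permutation $\pi$ ranges over the powers of $\rho$. By the Chinese remainder theorem, it can rotate these cycles independently. A set with one point in each cycle is shattered.

*Case 2: $E$ has rank 1 and contains the anchor $Y$ of a branch.* Take a sort $X$ in the branch, and let $q(x)\leftarrow X(x)$. Since the schema is closed, some instance has $X\ne Y$. Adding a disjoint diagonal point makes $X$ nonempty.

Take $\Theta(n)$ disjoint copies. Choose the remaining link so that a generating closed path at $Y$ has prime cycles as above, each meeting both $X$ and $Y\setminus X$. Operation (ii) replaces $X$ by $\pi(X)$, and again one point from each cycle gives a shattered set.

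*Case 3: $E$ has one sort and at least two loops $f,g$.* In the diagonal instance, set $f=(1\,2\cdots n)$ and $g=(1\,2)(3\,4\cdots\ell+2)$, where $\ell=n/2+O(1)$ is odd. Since $g^\ell=(1\,2)$, these generate all permutations. Let $q(x)\leftarrow g(x,x)$. After (iii), $q$ can select any set of $n-\ell-2$ points. So $\Omega(n)$ points are shattered. ∎

The proof uses only invariance of the predictions on the given database. Operations (i) and (iii) fix all sorts, so by the proof of Theorem 5.1 they need no shifts. In Cases 1 and 3, the bound therefore holds for every algorithm that is independent under composition, decomposition and renaming. This is the kind of guarantee for which Castor was designed.

### 6.2 Upper Bounds

**Lemma 6.3.** *Let $I$ be an instance of a reduced schema with $n$ values. Moves lead from $I$ to $2^{O(p(n))}$ pairs of a schema and an instance, where $p(n)$ is $1$, $\sqrt{n\log n}$ or $n\log n$ in degree 0, 1 or 2, respectively. In degree 0, all sequences of moves to hub form with the same hubs define the same transformation, up to renaming.*

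*Proof.* Identify the sorts of each entity $E$ along a spanning tree. This gives a set $O_E$ of objects and bijections $\lambda_X:O_E\to X$ for $X\in E$. Each link becomes a permutation of $O_E$. These permutations generate a group $G_E$ that needs at most $\mathrm{rank}(E)$ generators.

Each cover $X\lessdot Y$ becomes an injection $\lambda_Y^{-1}\circ\lambda_X$ between sets of objects, and each table becomes a relation on objects. These data, the schema, and the maps $\lambda_X$ for maximal $X$ determine the instance, by downward induction on sorts.

A slide along a link of $E$ composes one link or table column with an element of $G_E$. After a shift of $W$ along $f$, replace $\lambda_X$ by $f\circ\lambda_X$ for $X\in W$. The shift then only composes the covers from $W$ to its anchor with an element of $G_E$. No maximal sort lies in a branch.

Thus a reachable instance is determined by its schema and a bounded number of group elements. The number of reachable schemas is bounded. Bare loops contribute nothing, since no move uses them or changes their permutations.

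For rank 0, the group is trivial. For rank 1, it is cyclic, and by Landau's theorem [12] a permutation of $n$ points has order $2^{O(\sqrt{n\log n})}$. In all cases, $|G_E|\le n!$.

In degree 0, the data never change and every spoke is the identity on objects. This proves the last assertion. ∎

**Theorem 6.4.** *There is a deterministic algorithm, schema independent on all simple schemas, that learns a target of size $s$ from*
$$O\big((s\log s+p(n)+\log(1/\delta))/\varepsilon\big)$$
*examples.*

*Proof.* Given $(\mathcal R,I)$, let $\mathcal J$ consist of all pairs $(\mathcal S,\tau(I))$, where $\mathcal S$ is reduced with standard relation names and $\tau$ is an equivalence. This set is the same for equivalent inputs. By Theorem 5.1, it can be computed by reducing the input and closing under moves and renamings. By Lemma 6.3, its size is $2^{O(p(n))}$.

A *candidate of size $r$* is a set $h(J)$, where $(\mathcal S,J)\in\mathcal J$ and $h$ is a constant-free definition of size at most $r$. Find the least $r$ with a candidate consistent with the sample. Let $B$ be the first such candidate in a fixed order of finite sets of tuples.

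For each $t\in B$, output the clause with head $t$ whose body lists all facts of $I$, with values turned into variables. On an instance $I'$, this definition returns the images of $B$ under all homomorphisms $I\to I'$. By Lemma 3.2, it is schema independent. On $I$ it returns $B$, because definable sets are closed under endomorphisms.

The target has size $O(s)$ over the reduction of $\mathcal R$. So $B$ belongs to a fixed family of $|\mathcal J|\,2^{O(s\log s)}$ sets, and Occam's razor gives the bound.

A sample has no consistent candidate exactly when an endomorphism of $I$ maps a positive example to a negative one. The algorithm tests this first, and returns the empty definition in that case. ∎

### 6.3 Efficient Independence in Degree 0

The preceding algorithm is not efficient. In degree 0, the classification gives an efficient construction.

**Theorem 6.5.** *From any learning algorithm $A$, one obtains a randomized algorithm that is schema independent on all schemas of degree 0. It uses polynomial time and one call to $A$ on an equivalent instance. Translating a definition in either direction increases its size by a factor polynomial in the size of the schema.*

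*Proof.* Reduce the schema, choose the hubs uniformly at random, and move to hub form. Assign standard relation names and column orders uniformly at random. Give $A$ the sorted facts, all unary INDs and the canonical basis of FDs. Translate its output back.

By Theorem 5.1, the reductions of equivalent inputs differ by moves and a renaming. This matches their choices of hubs bijectively. By Lemma 6.3, matching choices give the same transformation up to renaming. The random names remove that difference, so the outputs have the same distribution.

Every intermediate relation is a relation of the reduced schema with a word applied to each column. These words avoid bare loops, and we keep them reduced. A reduced word defined on a whole sort $X$ labels a path leading outward from the root of $U_X$. This path visits entities in increasing order, and follows a simple path in each, since each has rank 0. Its length is therefore less than the number of sorts.

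The same holds for the inverse moves. Hence each atom translates, in either direction, to a conjunction of polynomial size. ∎

## 7 Composite Foreign Keys

Call a schema *keyed* if each relation has exactly one declared key, there are no other FDs, and the right side of each IND is the key of a relation. Keys may be composite, and foreign keys may be cyclic.

Rosati [18] proved that Fact B holds for keyed schemas, and that containment of conjunctive queries under their constraints is decidable. Lemma 3.3 therefore holds for them as well. In its proof, the chase adds a fact only when its key is missing.

If two relations have the same key tuples in all instances, for some order of the key attributes, compose them on their keys. The result is again keyed. A keyed schema is *merged* if no such pair remains.

**Theorem 7.1.** *An equivalence between merged keyed schemas induces a bijection $R\mapsto S$ between relations, with the following properties for a suitable order of attributes.*

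1. *$R$ and $S$ have the same key tuples and equally many non-key attributes.*
2. *The $i$th non-key value of $S$ at key $\bar a$ is the $i$th non-key value of $R$ at key $\pi_i(\bar a)$, where $\pi_i$ is a fixed permutation of key positions.*

*Consequently, equivalence of keyed schemas is decidable, and Theorem 6.4 holds on the class of keyed schemas with $p(n)=1$.*

*Proof.* Treat non-key attributes as function symbols. Now build $U_R$ from the root $R(\bar x,f_1(\bar x),\dots,f_m(\bar x))$. Whenever a foreign key demands a key $\bar t$ in a relation, add the fact with key $\bar t$ and the corresponding terms as non-key entries. Property 2 still holds, and the homomorphism is now unique. Homomorphisms between models made of such facts are substitutions.

The argument of Lemma 5.2 still gives $hg=\mathrm{id}$. So each $U_S$ is a retract of some $U_R$, that is, the image of an idempotent substitution. Such an image contains the defining fact of each of its non-variable terms. Thus every $U_R$ and every $U_S$ consists of terms for both schemas.

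The variables are the same for both schemas, because they are the elements on which two homomorphisms can differ while agreeing everywhere else. A non-variable term is determined by its arguments. A variable occurs as an entry only in keys, so renaming that one element gives a copy whose union with the original is a model.

The variables occurring in a term are also the same for both schemas. They form the least set of variables that determines it, as one sees by renaming a variable throughout all terms.

*Relations with non-key attributes.* Let $g$ be a non-key attribute of $S$. In $U_S$, the root entry $g(\bar y)$ is an $\mathcal R$-term $f(\bar t)$, where $f$ belongs to some relation $R$. The substitution $\bar x\mapsto\bar t$ maps $U_R$ to $U_S$ and sends $f(\bar x)$ to $g(\bar y)$.

Read $f(\bar x)$ as an $\mathcal S$-term. It is not a variable, it contains all of $\bar x$, and $g(\bar y)$ is a substitution instance of it. It must therefore be $g$ applied to a permutation of $\bar x$, and $\bar t$ is a permutation of $\bar y$. By property 2, $R$ and $S$ have the same keys up to this permutation, and $f$ and $g$ agree. Symmetry gives a bijection between non-key attributes.

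*Relations without non-key attributes.* Let $U_S$, with root $S(\bar y)$, be a retract of $U_R$. If it contains all variables of $U_R$, the retraction is the identity, and $R$ and $S$ have the same keys.

Otherwise, since $U_R$ is itself a retract of some $U_{S_1}$, the model $U_S$ is a retract of $U_{S_1}$, where $S_1$ has a longer key than $S$. The image $G$ of the root of $U_{S_1}$ has all of $\bar y$ among its entries and entails $S(\bar y)$.

Follow the foreign keys from the root of $U_S$ to $G$. A variable that is dropped as an entry never returns, so every fact on this path has all of $\bar y$ as entries. The first fact of a relation $S_2\ne S$ therefore has a permutation of $\bar y$ as its key. It entails $G$, and hence $S(\bar y)$. So $S$ and $S_2$ have the same keys, although the schema is merged. This is a contradiction.

Every relation thus has a counterpart with the same keys, which is unique because both schemas are merged. This proves assertions 1 and 2.

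There are only finitely many transformations of this form, and each can be tested by query containment. This decides equivalence. It also shows that the set $\mathcal J$ of Theorem 6.4, taken over merged schemas, is computable and has size bounded independently of $n$. ∎

## 8 Conclusion and Future Work

For schemas with FDs and unary INDs, composition and decomposition miss only one kind of bijective Horn transformation, the shift. The resulting classification determines when schema independence is compatible with learning. In degree 0, it has polynomial overhead. In the other degrees, the sample must grow polynomially with the database, even for a one-atom target.

The bounds in degrees 1 and 2 differ by a factor of $\log n$. Our results also do not cover composite foreign keys together with alternate keys. Since equivalence is undecidable for arbitrary FDs and INDs, it would be useful to find a decidable class that contains both simple and keyed schemas.

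## References

1. J. Albert, Y. Ioannidis, R. Ramakrishnan. Equivalence of keyed relational schemas by conjunctive queries. *JCSS* 58(3), 1999.
2. A. Amarilli, M. Benedikt. Finite open-world query answering with number restrictions. *ACM TOCL*, 2020. arXiv:2003.02521.
3. A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Occam's razor. *Information Processing Letters* 24(6), 1987.
4. A. Chandra, M. Vardi. The implication problem for functional and inclusion dependencies is undecidable. *SIAM J. Computing* 14(3), 1985.
5. Y. Chodpathumwan, J. Picado, A. Termehchy, A. Fern, Y. Sun. Representation independent analytics over structured data. arXiv:1409.2553, 2014.
6. S. Cosmadakis, P. Kanellakis, M. Vardi. Polynomial-time implication problems for unary inclusion dependencies. *JACM* 37(1), 1990.
7. A. Day. The lattice theory of functional dependencies and normal decompositions. *Int. J. Algebra and Computation* 2(4), 1992.
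8. B. Groz, J. Hidders, N. Pardal, J. Van den Bussche, P. Wieczorek. On the generic information capacity of relational schemas with a single binary relation. arXiv:2603.17664, 2026.
9. J.-L. Guigues, V. Duquenne. Familles minimales d'implications informatives résultant d'un tableau de données binaires. *Mathématiques et Sciences Humaines* 95, 1986.
10. J. Halpern, D. Koller. Representation dependence in probabilistic inference. *JAIR* 21, 2004.
11. R. Hull. Relative information capacity of simple relational database schemata. *SIAM J. Computing* 15(3), 1986.
12. E. Landau. Über die Maximalordnung der Permutationen gegebenen Grades. *Archiv der Mathematik und Physik* 5, 1903.
13. R. Lyndon, P. Schupp. *Combinatorial Group Theory*, Chapter I. Springer, 1977.
14. R. Miller, Y. Ioannidis, R. Ramakrishnan. Schema equivalence in heterogeneous systems: bridging theory and practice. *Information Systems* 19(1), 1994.
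15. J. Mitchell. The implication problem for functional and inclusion dependencies. *Information and Control* 56(3), 1983.
16. A. Ng. Feature selection, L1 vs. L2 regularization, and rotational invariance. *ICML*, 2004.
17. J. Picado, A. Termehchy, A. Fern, P. Ataei. Schema independent relational learning. *SIGMOD*, 2017. arXiv:1508.03846.
18. R. Rosati. On the finite controllability of conjunctive query answering in databases under open-world assumption. *JCSS* 77(3), 2011.
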